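\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\inn}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On uniqueness of market evolutions with costs of change\\ and production constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper concerns the continuous-time limit of a process in which producers repeatedly adapt to new input prices and pay a cost of change, given by a norm $\Psi$. This limit is a finite-dimensional rate-independent system whose state is confined to a closed convex set $A$. Let $A$ have nonempty interior and let $\Psi$ be a finite sum of polyhedral or smooth norms composed with linear maps. We prove that the evolution is unique for all smooth strongly convex potentials and all continuous inputs if and only if $A$ is a polyhedron and, for each facet normal $\nu$, the function $\Psi-\eps|\ip{\nu}{\cdot}|$ is convex for some $\eps>0$. The same condition characterizes convergence of the discrete-time process under vanishing time steps and data errors. For semialgebraic norms the counterexamples have $C^\infty$ inputs. In particular, the $\ell^1$ norm admits only box constraints. With the Euclidean norm in dimension at least two, every proper constraint set destroys uniqueness for every such potential. The criterion is applied to multi-commodity Cournot markets with symmetric linear demand. We also obtain nonuniqueness for the unregularized Souza--Auricchio constitutive law of shape-memory alloys.
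\end{abstract}

\section{Introduction}

In the model of Outrata and Valdman \cite{OV}, which builds on \cite{MSS} and \cite{Fl}, several firms supply a common market and revise their productions whenever the input prices change. Each firm must stay in its set of feasible productions and pays a \emph{cost of change}, equal to a norm of its adjustment. The $j$th revision leads to the variational inequality of the second kind
\begin{equation}\label{step}
p^j-F(x^j)\in\partial\Psi(x^j-x^{j-1})+N_A(x^j).
\end{equation}
Here $x^j$ is the production profile, $p^j$ reflects the current input prices, $F$ collects the remaining marginal costs less the marginal revenues, the norm $\Psi$ is the total cost of change and $A$ is the feasible set. A single step is well understood. If $\nabla F$ is positive definite, its solution is locally unique and Lipschitzian in $p^j$ for every $\Psi$ and every closed convex $A$ \cite{OV}, and it can be computed for many firms and commodities \cite{GOV}.

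The authors of \cite{OV} observe that the repeated process resembles the rate-independent processes of continuum mechanics, and they propose markets with several commodities for further study. When the revisions become frequent, \eqref{step} formally turns into
\begin{equation}\label{flow}
p(t)-F(x(t))\in\partial\Psi(\dot x(t))+N_A(x(t)).
\end{equation}
The model makes a prediction that is independent of the timing of the revisions if \eqref{flow} is uniquely solvable. We ask for which costs of change and which feasible sets this is so.

Suppose that $F=\nabla E$ with a smooth strongly convex $E$, as in markets with symmetric linear demand. Mielke and Theil \cite{MT} proved uniqueness when there is no constraint, and also when all sets of stable states are convex; see further \cite{MRo,MR}. A constraint makes the energy nonsmooth and may spoil this convexity. Accordingly, for the Souza--Auricchio model, where $A$ is a ball, uniqueness is established in \cite{AMS} only after a regularization. Examples of nonuniqueness are known for related problems, such as oblique reflection \cite{BK,Bass}, contact with Coulomb friction \cite{Ba} and state-dependent sweeping processes \cite{BKS}. We are not aware of an earlier characterization of the pairs $(\Psi,A)$ for which \eqref{flow} is well posed.

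We give such a characterization for all closed convex sets with nonempty interior and all norms that are finite sums of polyhedral or smooth norms composed with linear maps. This class contains the $\ell^q$ norms for $1\le q\le\infty$, the group norms and their sums. By Theorem~\ref{main}, uniqueness holds for all smooth strongly convex $E$ and all continuous $p$ exactly when
\begin{equation}\label{crit}
A=\{x\mid\ip{\nu_j}{x}\le\zeta_j,\ j=1,\dots,J\}\quad\text{and}\quad
\Psi(v)=\Psi_0(v)+\eps\sum_{j=1}^J|\ip{\nu_j}{v}|
\end{equation}
with a convex $\Psi_0$ and some $\eps>0$. In economic terms, there must be finitely many scarce resources, and every change in the use of each of them must be charged separately. For a single commodity this is automatic. For several commodities it fails already for the Euclidean norm with nonnegativity constraints, and for the $\ell^1$ norm with a joint capacity constraint.

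The source of nonuniqueness is the following. A state on the boundary of $A$ can be held at rest by the constraint under an input that moves a nearby interior state. Of two boundary states, the lagging one can therefore leave the boundary, overtake the other one and return with a larger lead. We let such overtakings accumulate at the initial time. The device of accumulating amplifying cycles is classical, cf.\ \cite{BK,Ba} and Mandelbaum's example in \cite{Bass}. The amplification used here needs neither an oblique reflection nor a state-dependent friction.

The paper is organized as follows. Section~2 contains the geometric tools. In Section~3 we define evolutions, recall why they exist and prove that \eqref{crit} implies uniqueness. Section~4 constructs branching evolutions, for arbitrary norms, and completes the characterization. The results are specialized to oligopolistic markets in Section~5. Section~6 presents an explicit monopoly in which equidistant time stepping diverges, and the application to shape-memory alloys.

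Our notation is standard. We write $|\cdot|$ for the Euclidean norm, $\B$ for its closed unit ball, $e_i$ for the coordinate vectors and $[x,x']$ for a segment. The symbols $\partial$, $N_A$ and $T_A$ denote the subdifferential, the normal cone and the tangent cone of convex analysis. Positive definite matrices need not be symmetric. A norm is \emph{smooth} if it is differentiable off the origin and \emph{strictly convex} if its unit sphere contains no segment.

\section{Background from convex analysis}

Throughout, $A\subset\R^s$ is closed and convex with nonempty interior, $\Psi$ is a norm on $\R^s$ and $K:=\partial\Psi(0)$ is its dual unit ball. For $k\in K$ one has
\[
k\in\partial\Psi(v)\iff\ip{k}{v}=\Psi(v)\iff v\in N_K(k).
\]

\begin{definition}
Let $C$ be a closed convex set. A point $z\in\bd C$ is \emph{round}, with \emph{normal} $\nu$ and \emph{radius} $\rho>0$, if $|\nu|=1$ and $z-\rho\nu+\rho\B\subset C$.
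\end{definition}

At such a point $N_C(z)=\R_+\nu$.

\begin{lemma}\label{round}
Let $C$ be closed and convex with nonempty interior.
\begin{enumerate}
\item[(i)] Let $c\in\inn C$ and $z\in\bd C$. Then $z$ is a limit of round points whose normals converge to a vector $\nu$ with $\ip{\nu}{z-c}>0$. Moreover, $C$ is the intersection of its supporting half-spaces at round points.
\item[(ii)] Let $0$ be a round point with normal $\nu$ and radius $\rho$. For each $z\in\bd C$ and each unit vector $\nu'\in N_C(z)$,
\[
-\frac{|z|^2}{2\rho}\le\ip{\nu}{z}\le0,\qquad|\nu'-\nu|\le\frac{2|z|}{\rho}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take interior points $c_m\to z$ and boundary points $z_m$ nearest to $c_m$. They are round and tend to $z$. Along a subsequence their normals $\nu_m$ tend to a unit vector $\nu\in N_C(z)$, and $\ip{\nu}{z-c}>0$ because $c$ is interior. Given $z'\notin C$, apply this to the boundary point $z$ on $[c,z']$. Then $\ip{\nu_m}{z'-z_m}\to\ip{\nu}{z'-z}>0$, so one of the half-spaces excludes $z'$.

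(ii) The first two inequalities say that $z$ lies outside the open inner ball and inside the supporting half-space. Since $\rho(\nu'-\nu)\in C$, we have
\[
\tfrac{\rho}{2}|\nu'-\nu|^2=\ip{\nu'}{\rho(\nu'-\nu)}\le\ip{\nu'}{z}\le\ip{\nu'-\nu}{z},
\]
which gives the last one.
\end{proof}

\begin{definition}\label{compatible}
The norm $\Psi$ \emph{charges} a unit vector $\nu$ if $\Psi-\eps|\ip{\nu}{\cdot}|$ is convex for some $\eps>0$. The pair $(\Psi,A)$ is \emph{compatible} if $A=\{x\mid\ip{\nu_j}{x}\le\zeta_j,\ j=1,\dots,J\}$ with $J\ge0$ and unit vectors $\nu_j$, each of which is charged by $\Psi$.
\end{definition}

Averaging over $j$ shows that compatibility is the same as \eqref{crit}. It means that $A$ is a polyhedron and all its facet normals are charged. For a unit vector $\nu$ put
\[
K_\nu^\pm:=\cl\bigcup\{\partial\Psi(v)\mid\pm\ip{\nu}{v}>0\}.
\]

\begin{lemma}\label{crease}
Let $\Psi$ be any norm and $\nu$ a unit vector.
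\begin{enumerate}
\item[(i)] The round points of $K$ whose normal $v$ satisfies $\pm\ip{\nu}{v}>0$ are dense in $K_\nu^\pm$.
\item[(ii)] If $\Psi$ does not charge $\nu$, then $K_\nu^+\cap K_\nu^-\ne\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $c\in\inn K$ let $c^\pm$ be the boundary point of $K$ on the ray $c\pm\R_+\nu$. By Lemma~\ref{round}(i), $c^\pm$ is a limit of round points of the kind described in (i). In particular $c^\pm\in K_\nu^\pm$. If $k\in\partial\Psi(v)$ and $\ip{\nu}{v}>0$, then
\[
|c^+-c|\,\ip{\nu}{v}=\ip{c^+-c}{v}\le\ip{k-c}{v}.
\]
Hence $c^+\to k$ as $c\to k$. The other sign is treated in the same way, and (i) follows.

Suppose that the compact sets $K_\nu^\pm$ have distance $2\eps>0$. Then all chords $[c^-,c^+]$ have length at least $2\eps$. So $\inn K$ is contained in $K_0+[-\eps\nu,\eps\nu]$, where $K_0:=(K-\eps\nu)\cap(K+\eps\nu)$. This sum is a compact subset of $K$ and therefore equals $K$. Thus $\Psi-\eps|\ip{\nu}{\cdot}|$ is the support function of $K_0$, which proves (ii).
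\end{proof}

\begin{definition}
The norm $\Psi$ is \emph{admissible} if $\Psi(v)=\sum_i\Phi_i(B_iv)$, where the sum is finite, the $B_i$ are matrices and each $\Phi_i$ is a polyhedral or a smooth norm.
\end{definition}

The second property below is closely related to the P-property of convex bodies studied by Balashov \cite{Bal}.

\begin{lemma}\label{adm}
Let $\Psi$ be admissible.
\begin{enumerate}
\item[(i)] $\Psi$ charges only finitely many unit vectors.
\item[(ii)] If $k_m\in\partial\Psi(v_m)$, $k_m\to k$ and $k'\in K$, then $\ip{k-k'}{v_m}\ge0$ for all large $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The norm $\Psi$ is differentiable outside a finite union of proper subspaces. If it charges $\nu$, it is nondifferentiable at every point of $\nu^\perp$. This hyperplane must then be one of those subspaces.

(ii) Let first $\Psi$ be polyhedral. Each $\partial\Psi(v_m)$ is one of the finitely many closed faces of $K$, so it contains $k$ for large $m$. Then $\ip{k}{v_m}=\Psi(v_m)\ge\ip{k'}{v_m}$.

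Let next $\Psi$ be smooth, and suppose that $\ip{k-k'}{v_m}<0$ along a subsequence. Then $k'\ne k$, and we may assume that $v_m/|v_m|\to v$. In the limit $\ip{k'}{v}\ge\ip{k}{v}=\Psi(v)$. So both $k$ and $k'$ belong to the singleton $\partial\Psi(v)$, a contradiction.

In the general case suppose again that the inequality fails along a subsequence. Write $k_m=\sum_iB_i^Tk_{m,i}$ with $k_{m,i}\in\partial\Phi_i(B_iv_m)$, and $k'=\sum_iB_i^Tk'_i$ with $k'_i\in\partial\Phi_i(0)$. We may assume that $k_{m,i}\to\bar k_i$. Then $\ip{k-k'}{v_m}=\sum_i\ip{\bar k_i-k'_i}{B_iv_m}$, and each term is eventually nonnegative. This contradiction completes the proof.
\end{proof}

\section{General evolution model: Existence and uniqueness}

Let $F$ be continuous. We call $x\in A$ \emph{stable} for the input value $p\in\R^s$ if
\[
p-F(x)\in K+N_A(x).
\]
The input values for which a given $x$ is stable form a convex set. For a continuous function $x(\cdot)$ of bounded variation we write $dx=v\,|dx|$, where $|dx|$ is the variation measure and $|v|=1$.

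\begin{definition}
Let $p:[0,1]\to\R^s$ be continuous. A continuous function $x:[0,1]\to A$ of bounded variation is an \emph{evolution} for the input $p$ if $x(t)$ is stable for $p(t)$ at every $t$ and, with $y:=p-F(x)$,
\begin{equation}\label{balance}
\int_0^1\ip{y}{v}\,|dx|=\int_0^1\Psi(v)\,|dx|.
\end{equation}
\end{definition}

For $|dx|$-almost every $t$, the vector $v(t)$ is the two-sided derivative of the arc-length parametrization of $x$. Since this curve stays in $A$, we have $v(t)\perp N_A(x(t))$. Stability then gives $\ip{y}{v}\le\Psi(v)$. Consequently, it suffices to verify ``$\ge$'' in \eqref{balance}, and \eqref{balance} means that $\ip{y}{v}=\Psi(v)$ holds $|dx|$-almost everywhere.

Let us call a triple $(x,y,v)$ a \emph{move} if
\[
x\in A,\qquad|v|=1,\qquad v\perp N_A(x),\qquad y\in\partial\Psi(v)+N_A(x).
\]
Along an evolution, $(x(t),y(t),v(t))$ is thus a move for $|dx|$-almost every $t$. An absolutely continuous function is an evolution if and only if it satisfies \eqref{flow} almost everywhere.

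By a \emph{regular potential} we mean a strongly convex $C^2$ function $E:\R^s\to\R$ with locally Lipschitz Hessian. If $F=\nabla E$, the step \eqref{step} has exactly one solution, namely the minimizer of $E-\ip{p^j}{\cdot}+\Psi(\cdot-x^{j-1})$ over $A$.

Let $p$ be continuous and let $a$ be stable for $p(0)$. Take partitions of $[0,1]$ with nodes $t_m^j$ and mesh tending to zero, inputs $p_m\to p$ uniformly, and points $a_m\to a$ that are stable for $p_m(0)$. Solve \eqref{step} with $x^0=a_m$ and $p^j=p_m(t_m^j)$, and let $x_m$ be the piecewise affine interpolant. We call $(x_m)$ an \emph{approximating sequence}. The next statement follows from the usual energy argument, cf.\ \cite{MT,MR}. We include the proof because the inputs are merely continuous.

\begin{proposition}\label{exist}
Let $\Psi$ be any norm and $F=\nabla E$ with a regular potential $E$. Every approximating sequence has a uniformly convergent subsequence, and the limit of every such subsequence is an evolution starting at $a$.
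\end{proposition}

\begin{proof}
Let $c|\cdot|\le\Psi\le C|\cdot|$ and $\nabla^2E\succeq\mu I$ with $c,\mu>0$. For fixed $m$ put $y^j:=p^j-F(x^j)$. All $x^j$ are stable for $p^j$, and \eqref{step} gives
\begin{equation}\label{dis}
\Psi(x^j-x^{j-1})\le\ip{y^j}{x^j-x^{j-1}}.
\end{equation}
Fix $i<i'$ and suppose that $\omega:=\max_{i<j\le i'}|p^j-p^i|\le c/2$. Put $z:=x^{i'}-x^i$ and $V:=\sum_{i<j\le i'}\Psi(x^j-x^{j-1})$. We sum \eqref{dis} and use successively convexity, strong convexity and the stability of $x^i$:
\[
\Big(1-\frac{\omega}{c}\Big)V\le\ip{p^i}{z}-E(x^{i'})+E(x^i)\le\ip{y^i}{z}-\frac{\mu}{2}|z|^2\le\Psi(z)-\frac{\mu}{2}|z|^2.
\]
Hence $V\le2C|z|$. Since $\Psi(z)\le V$, also $\frac{\mu}{2}|z|^2\le\omega V/c$. Together these estimates give $V\le8C^2\omega/(c\mu)$.

By the uniform continuity of $p$, the $x_m$ are therefore equicontinuous and have uniformly bounded variations. Let $x_m\to x$ uniformly along a subsequence. Stability passes to the limit, because $K$ is compact and $N_A$ has closed graph. The piecewise constant interpolants of the $y^j$ converge uniformly to $y=p-F(x)$, and $dx_m\to dx$ weakly$^*$. So \eqref{dis} and the lower semicontinuity of the variation yield ``$\ge$'' in \eqref{balance}.
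\end{proof}

\begin{theorem}\label{unique}
Let $\Psi$ be admissible, $(\Psi,A)$ compatible and $F=\nabla E$ with a regular potential $E$. For every continuous $p$ and every $a$ that is stable for $p(0)$ there is exactly one evolution starting at $a$. All approximating sequences converge to it uniformly.
\end{theorem}

\begin{proof}
In view of Proposition~\ref{exist}, only uniqueness has to be shown. Let two evolutions $x,x'$ coincide on $[0,t_0]$ with $t_0<1$. It suffices to prove that they coincide on $[t_0,t_1]$ for some $t_1>t_0$. Put $\bar x:=x(t_0)$ and $\bar y:=p(t_0)-F(\bar x)$.

\emph{Step 1.} We claim that for every $k'\in K$,
\begin{equation}\label{key}
\ip{\bar y-k'}{v}\ge0\quad\text{for all moves $(\xi,y,v)$ with $(\xi,y)$ sufficiently close to $(\bar x,\bar y)$.}
\end{equation}
Consider any moves $(\xi_m,y_m,v_m)$ with $(\xi_m,y_m)\to(\bar x,\bar y)$. Write $y_m=k_m+n_m$ with $k_m\in\partial\Psi(v_m)$ and $n_m\in N_A(\xi_m)$. The polyhedron $A$ has finitely many normal cones. Along a subsequence, $N_A(\xi_m)$ is thus a fixed closed cone, orthogonal to all $v_m$, and
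\begin{equation}\label{sub}
k_m\to k,\qquad\bar y=k+n,\qquad n\in N_A(\bar x),\qquad\ip{n}{v_m}=0.
\end{equation}
By Lemma~\ref{adm}(ii), $\ip{\bar y-k'}{v_m}=\ip{k-k'}{v_m}\ge0$ for large $m$ in this subsequence. So no such sequence can violate the inequality for all $m$, and \eqref{key} follows.

\emph{Step 2.} We show that for $t_1$ close to $t_0$,
\begin{equation}\label{tangent}
v(t)\in T_A(\bar x)\quad\text{for $|dx|$-almost every $t\in[t_0,t_1]$.}
\end{equation}
Fix a constraint $j$ that is active at $\bar x$. We must prove that $\ip{\nu_j}{v(t)}\le0$. This is clear if all moves near $(\bar x,\bar y)$ satisfy $\ip{\nu_j}{v}\le0$.

Otherwise there are moves as in \eqref{sub} with $\ip{\nu_j}{v_m}>0$. Write $\Psi=\Psi_j+\eps|\ip{\nu_j}{\cdot}|$ with $\Psi_j$ convex. Then
\[
k_m-\eps\nu_j\in\partial\Psi_j(v_m)\subset\partial\Psi_j(0)\subset K,
\]
so $k':=k-\eps\nu_j\in K$. For this $k'$ we have $\bar y-k'=n+\eps\nu_j$. Integrating \eqref{key} along $x$, we obtain for $t_1$ close to $t_0$ that
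\[
\ip{n}{x(t)-\bar x}+\eps\ip{\nu_j}{x(t)-\bar x}\ge0,\qquad t\in[t_0,t_1].
\]
Both terms are nonpositive, because $n,\nu_j\in N_A(\bar x)$. Hence $\ip{\nu_j}{x(\cdot)}$ is constant on $[t_0,t_1]$, and $\ip{\nu_j}{v(t)}=0$ for $|dx|$-almost every $t$ there. This proves \eqref{tangent}. The same holds for $x'$.

\emph{Step 3.} Decrease $t_1$ so that $N_A(x(t))$ and $N_A(x'(t))$ lie in $N_A(\bar x)$ on $[t_0,t_1]$. Then $y':=p-F(x')\in K+N_A(\bar x)$, and \eqref{tangent} yields $\ip{y'}{v}\le\Psi(v)=\ip{y}{v}$. By symmetry we have, as measures on $[t_0,t_1]$,
\begin{equation}\label{mono}
\ip{F(x)-F(x')}{dx}\le0,\qquad\ip{F(x')-F(x)}{dx'}\le0.
\end{equation}
We conclude as in the unconstrained theory \cite{MT,MRo}. The function $\gamma:=\ip{F(x)-F(x')}{x-x'}$ satisfies $\gamma\ge\mu|x-x'|^2$ with $\mu>0$, and
\begin{align*}
d\gamma={}&\ip{F(x)-F(x')+\nabla^2E(x)(x-x')}{dx}\\
&+\ip{F(x')-F(x)+\nabla^2E(x')(x'-x)}{dx'}.
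\end{align*}
Here $\nabla^2E(x)(x-x')=F(x)-F(x')+O(|x-x'|^2)$, and likewise with $x$ and $x'$ interchanged. So \eqref{mono} implies $d\gamma\le C\gamma\,(|dx|+|dx'|)$ for some constant $C$. Decrease $t_1$ until the measure $C(|dx|+|dx'|)$ has mass at most $1/2$ on $[t_0,t_1]$. As $\gamma(t_0)=0$, we get $\max\gamma\le\frac12\max\gamma$ on this interval. Hence $x=x'$ there.
\end{proof}

\begin{remark}
Compatibility does not make the sets of stable states convex, so Theorem~\ref{unique} is not covered by that criterion of \cite{MT}. Take the $\ell^1$ norm, $A=\R\times\R_+$, $E(x)=x_1^2+x_1x_2+x_2^2$ and $p=(0,-1)$. The points $(\frac12,0)$ and $(-\frac12,\frac14)$ are stable, but their midpoint is not.
\end{remark}

\section{Branching of evolutions and the uniqueness criterion}

The next result requires neither an admissible norm nor a potential.

\begin{theorem}\label{branch}
Let $\Psi$ be any norm, let $\bar x$ be a round point of $A$ with normal $\nu$, and suppose that $K_\nu^+\cap K_\nu^-\ne\emptyset$. Then there is an open cone $\mathcal H$ of $s\times s$ matrices with the following properties.
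\begin{enumerate}
\item[(i)] $\mathcal H$ contains a symmetric positive definite matrix. If the norm $\Psi$ is strictly convex, it contains all positive definite matrices.
\item[(ii)] If $F$ is $C^1$ near $\bar x$ and $\nabla F(\bar x)\in\mathcal H$, then some continuous input $p$ admits two $C^\infty$ evolutions $x,x'$ with $x(0)=x'(0)=\bar x$ and $x(t)\ne x'(t)$ for all $t\in(0,1]$.
\item[(iii)] If, in addition, $\Psi$ is semialgebraic and $F$ is $C^\infty$ near $\bar x$, then $p$ can be taken of class $C^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\bar x=0$. Fix $k_0\in K_\nu^+\cap K_\nu^-$. All statements about the index $r$ refer to $r\ge r_0$ with $r_0$ sufficiently large.

\emph{Step 1: directions of departure and return.} For $\eta>0$ let $G^\pm(\eta)$ be the set of pairs $(k,v)$ with
\[
|v|=1,\qquad k\in\partial\Psi(v),\qquad k-\eta v+\eta\B\subset K,\qquad\pm\ip{\nu}{v}\ge\eta.
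\]
These sets grow as $\eta$ decreases. For such a pair the inner ball gives
\begin{equation}\label{ball}
|g|^2\le2\eta\ip{v}{g}\quad\Longrightarrow\quad k-g\in K.
\end{equation}
Put $\eta_r:=2^{-r/4}$. We choose $(k_r^\pm,v_r^\pm)\in G^\pm(\eta_r)$ such that $k_r^\pm\to k_0$, $v_r^\pm\to v^\pm$, and the ratio $\ip{\nu}{v_r^+}/|\ip{\nu}{v_r^-}|$ has a limit in $[0,\infty]$, which is zero if $v^+=v^-$.

To do so, take round points of both signs tending to $k_0$, as provided by Lemma~\ref{crease}(i). Pass to subsequences along which the normals and the ratio converge. If $v^+=v^-$, then $\ip{\nu}{v^+}=0$, and thinning out the ``$+$'' sequence makes the ratio tend to zero. Each pair belongs to $G^\pm(\eta)$ for some $\eta>0$. It remains to repeat the terms so often that the $r$th ones belong to $G^\pm(\eta_r)$.

If $\Psi$ is semialgebraic, we can also achieve
\begin{equation}\label{rate}
|k_r^\pm-k_0|=O(2^{-\kappa r})\quad\text{for some }\kappa>0.
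\end{equation}
Indeed, the sets $\{(k,v,\eta)\mid\eta>0,\ (k,v)\in G^\pm(\eta)\}$ are then semialgebraic and have $(k_0,v^\pm,0)$ in their closures. We use three standard facts \cite[Chapter 2]{BCR}. A point in the closure of a semialgebraic set is the endpoint of a continuous semialgebraic arc in the set. A semialgebraic function on $(0,1)$ is constant or strictly monotone near $0$. If such a function tends to zero at $0$, it is $O(h^\alpha)$ as $h\searrow0$ for some $\alpha\in(0,1]$. Parametrizing the arcs by their last coordinate, we obtain semialgebraic maps $h\mapsto(k^\pm(h),v^\pm(h))\in G^\pm(h)$ that differ from $(k_0,v^\pm)$ by $O(h^\alpha)$. If $v^+\ne v^-$, evaluate both at $h=\eta_r$; the ratio converges by monotonicity. If $v^+=v^-$, evaluate the ``$+$'' arc at $\eta_r$ and the ``$-$'' arc at $\eta_r^{\alpha/2}\ge\eta_r$; the ratio is then $O(\eta_r^{\alpha/2})$.

Since $K=-K$, we may replace $(k_0,k_r^\pm,v_r^\pm)$ by $(-k_0,-k_r^\mp,-v_r^\mp)$. This inverts the ratio, so we can assume that its limit is finite.

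We have $\ip{k_0}{v^\pm}=\Psi(v^\pm)>0$. Put $u_r^\pm:=v_r^\pm/\ip{k_0}{v_r^\pm}$, denote the limits by $u^\pm$, and define $\theta_r\in(0,1)$ by
\[
\ip{\nu}{\theta_ru_r^-+(1-\theta_r)u_r^+}=0.
\]
Then $\pm\ip{\nu}{u_r^\pm}\ge\eta_r/|k_0|$ and $\theta_r\to\theta\in[0,1)$, with $\theta=0$ if $u^+=u^-$. Set $w:=\theta u^-+(1-\theta)u^+$ and
\[
\mathcal H:=\{H\mid\ip{u^-}{Hw}>0,\ \ip{u^-}{H(w-3\theta u^-)}>0\}.
\]
If $u^+=u^-$, this cone contains all positive definite matrices. For a strictly convex norm this is always the case, because $\Psi(u^\pm)=\ip{k_0}{u^\pm}=1$ forces $\Psi=1$ on $[u^-,u^+]$. If $u^+\ne u^-$, these vectors are linearly independent, and so are $u^-$ and $w$. Some symmetric positive definite $H$ then satisfies $\ip{u^-}{Hu^-}=1$, $\ip{u^-}{Hw}=3$ and $\ip{w}{Hw}=10$. It belongs to $\mathcal H$, and (i) is proved.

\emph{Step 2: a chain of boundary points.} Let $M$ bound all $|u_r^\pm|$. Put
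\[
h_r:=2^{-r}-2^{-r-2}=3\cdot2^{-r-2},\qquad D_r:=\{z\in\bd A\mid|z|\le M2^{-r}\}.
\]
For $z\in D_{r+2}$ and $\vartheta\in[0,1]$, the point $z(\vartheta):=z+h_r(\vartheta u_r^-+(1-\vartheta)u_r^+)$ has norm at most $M2^{-r}$. By Lemma~\ref{round}(ii), $\ip{\nu}{z}=O(4^{-r})$, and $4^{-r}=o(h_r\eta_r)$. Hence $\ip{\nu}{z(0)}>0$, so that $z(0)\notin A$. Likewise $\ip{\nu}{z(1)}<-|z(1)|^2/(2\rho)$, where $\rho$ is the radius at $\bar x$. So $z(1)$ lies in the open inner ball and thus in $\inn A$. Therefore $z(\vartheta)\in D_r$ for some $\vartheta$, and every such $\vartheta$ lies in $(0,1)$.

Start with the point $0$ at the indices $m$ and $m+1$, apply this construction down to $r_0$, and let $m\to\infty$. The sets $D_r$ are compact, so a diagonal argument gives $z_r\in D_r$ and $\vartheta_r\in(0,1)$ with
\begin{equation}\label{chain}
z_r=z_{r+2}+h_r\big(\vartheta_ru_r^-+(1-\vartheta_r)u_r^+\big)\qquad\text{for all }r\ge r_0.
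\end{equation}
Multiplying \eqref{chain} by $\nu$, we find $h_r(\vartheta_r-\theta_r)\ip{\nu}{u_r^--u_r^+}=O(4^{-r})$. Thus $\vartheta_r-\theta_r=O(2^{-r}/\eta_r)$ and $\vartheta_r\to\theta$. Summation of \eqref{chain} over $r,r+2,\dots$ now gives
\begin{equation}\label{asym}
z_r=2^{-r}(w+o(1)).
\end{equation}
The turning point $\hat z_r:=z_{r+2}+h_r\vartheta_ru_r^-$ lies in $\inn A$ by convexity.

\emph{Step 3: the overtaken state stays at rest.} Let $H:=\nabla F(0)\in\mathcal H$. We claim that
\begin{align}
&z_{r+1}\text{ is stable for }F(\xi)+k_r^-\quad\text{whenever }\xi\in[z_{r+2},\hat z_r],\label{rest1}\\
&z_{r+1}\text{ is stable for }F(\xi)+k_r^+\quad\text{whenever }\xi\in[\hat z_r,z_r].\label{rest2}
\end{align}
In both cases $d:=F(z_{r+1})-F(\xi)=O(2^{-r})=O(\eta_r^4)$, and we must show that $k_r^\pm-d\in K+N_A(z_{r+1})$.

In the first case $\xi=z_{r+2}+\lambda h_r\vartheta_ru_r^-$ with $\lambda\in[0,1]$. By \eqref{asym}, uniformly in $\lambda$,
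\[
d=2^{-r-2}\big(H(w-3\lambda\theta u^-)+o(1)\big).
\]
Since $H\in\mathcal H$, it follows that $\ip{v_r^-}{d}\ge c\,2^{-r}$ for some $c>0$. Hence $|d|^2\le2\eta_r\ip{v_r^-}{d}$, and \eqref{ball} gives $k_r^--d\in K$.

In the second case take a unit vector $\nu'\in N_A(z_{r+1})$ and put $g:=d+\eta_r^2\nu'$. By Lemma~\ref{round}(ii), $\nu'=\nu+O(\eta_r^4)$. So $g=\eta_r^2\nu+O(\eta_r^4)$, whence
\[
|g|^2=\eta_r^4+O(\eta_r^6),\qquad2\eta_r\ip{v_r^+}{g}\ge2\eta_r^4-O(\eta_r^5).
\]
By \eqref{ball}, $k_r^+-d-\eta_r^2\nu'\in K$, which proves \eqref{rest2}.

\emph{Step 4: the input.} Cycle $r$ occupies the time interval $[\frac1{r+1},\frac1r]$. During it one of the two trajectories rests at $z_{r+1}$, while the other one, denoted by $\xi$, travels from $z_{r+2}$ to $z_r$. We take $\xi=x$ for even $r$ and $\xi=x'$ for odd $r$. The cycle consists of four phases of equal length:
\begin{enumerate}
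\item $\xi$ rests at $z_{r+2}$, and $p$ goes from $F(z_{r+1})+k_{r+1}^+$ to $F(z_{r+2})+k_r^-$;
\item $\xi$ goes from $z_{r+2}$ to $\hat z_r$, and $p=F(\xi)+k_r^-$;
\item $\xi$ rests at $\hat z_r$, and $p$ goes from $F(\hat z_r)+k_r^-$ to $F(\hat z_r)+k_r^+$;
\item $\xi$ goes from $\hat z_r$ to $z_r$, and $p=F(\xi)+k_r^+$.
\end{enumerate}
Each passage follows a segment. It is parametrized by a rescaled copy of one nondecreasing $C^\infty$ function from $[0,1]$ onto $[0,1]$ that is constant near both endpoints. Finally, put $x(0)=x'(0)=0$ and $p(0)=F(0)+k_0$. The functions $x,x',p$ are continuous on $[0,1/r_0]$.

In phases 2 and 4 the travelling trajectory satisfies \eqref{flow}, because $\dot\xi\in\R_+v_r^\pm$ and $k_r^\pm\in\partial\Psi(v_r^\pm)$. The resting one satisfies it by \eqref{rest1} and \eqref{rest2}. In phases 1 and 3 both states are stable at the two ends of the input segment, hence along all of it. So $x$ and $x'$ are evolutions. They differ at all positive times, since $\xi$ is always in $\inn A$ or equal to $z_{r+2}$ or $z_r$, and these two points differ from $z_{r+1}$ by \eqref{asym}.

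The phases have lengths of order $r^{-2}$, while the displacements are $O(2^{-r})$. All derivatives of $x$ and $x'$ therefore tend to zero as $t\searrow0$, so both are $C^\infty$. Under the assumptions of (iii) the same applies to $p$, by \eqref{rate}. A rescaling of time completes the proof.
\end{proof}

We are now ready to state the main result.

\begin{theorem}\label{main}
Let $\Psi$ be an admissible norm and let $A\subset\R^s$ be closed and convex with nonempty interior. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The pair $(\Psi,A)$ is compatible.
\item[(b)] For every regular potential, every continuous input and every stable initial state there is exactly one evolution.
\item[(c)] For all such data, every approximating sequence converges uniformly.
\end{enumerate}
If (a) fails, then (b) and (c) fail for a quadratic potential. If, moreover, $\Psi$ is semialgebraic, they fail for a quadratic potential and a $C^\infty$ input.
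\end{theorem}

\begin{proof}
Theorem~\ref{unique} shows that (a) implies (b) and (c). Suppose that (a) fails. If $\Psi$ charged the normals at all round points of $A$, the pair would be compatible by Lemmas~\ref{round}(i) and~\ref{adm}(i). So some round point has a normal that is not charged. By Lemma~\ref{crease}(ii), Theorem~\ref{branch} applies to $E(x)=\frac12\ip{x}{Hx}$ with a suitable symmetric positive definite $H$. Thus (b) fails, with a $C^\infty$ input in the semialgebraic case.

Let $x,x',p$ be as constructed there, and let $\tau_r$ be the starting time of cycle $r$. Use the input $p(\max\{t,\tau_r\})$, the initial state $x(\tau_r)$ and a partition of mesh at most $1/r$ that contains $\tau_r$ and the endpoints of all later phases. Between consecutive nodes, $x(\max\{t,\tau_r\})$ either rests and is stable, or moves in a fixed direction $v$ with constant $y\in\partial\Psi(v)$. Its nodal values therefore solve \eqref{step}. So $x$ is the limit of an approximating sequence, and likewise $x'$. Interlacing the two sequences disproves (c).
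\end{proof}

\begin{corollary}\label{norms}
Statements (b) and (c) of Theorem~\ref{main} hold
\begin{enumerate}
\item[(i)] for a weighted $\ell^1$ norm if and only if $A$ is a product of intervals;
\item[(ii)] for the $\ell^\infty$ norm with $s\ge3$, or a smooth norm with $s\ge2$, if and only if $A=\R^s$.
\end{enumerate}
If $s\ge2$ and $\Psi$ is smooth and strictly convex, then for every regular potential and every round point of $A$ some continuous input admits two evolutions starting at that point.
\end{corollary}

\begin{proof}
A norm that charges $\nu$ is nondifferentiable on all of $\nu^\perp$. Hence a weighted $\ell^1$ norm charges exactly the vectors $\pm e_i$, and a smooth norm with $s\ge2$ charges none. For the $\ell^\infty$ norm, $\nu^\perp$ would be a hyperplane $\{v_i=\pm v_j\}$ with $i\ne j$. If $s\ge3$, it contains a third coordinate vector, at which the norm is differentiable. The last assertion follows from Lemma~\ref{crease}(ii) and Theorem~\ref{branch}.
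\end{proof}

\begin{remark}\label{arbitrary}
For an arbitrary norm, Theorem~\ref{branch} still shows that (b) forces $\Psi$ to charge the normals at all round points. If $A$ is a half-space with normal $\nu$, then (b) holds if and only if $K_\nu^+\cap K_\nu^-=\emptyset$. To see the sufficiency, note that a move with $\pm\ip{\nu}{v}>0$ takes place in $\inn A$ and hence has $y\in K_\nu^\pm$. In the proof of Theorem~\ref{unique}, the point $\bar y$ misses one of these closed sets, so $\ip{\nu}{x(\cdot)}$ is monotone just after $t_0$. If $\bar x\in\bd A$, it must be nonincreasing. This gives \eqref{tangent}, and Step 3 applies.

Admissibility cannot simply be omitted from Theorem~\ref{main}. The norm
\[
\Psi(v)=\max_{0\le\phi\le\pi}|v_1\cos\phi+v_2\sin\phi+v_3|+\tfrac12|v_3|
\]
charges $e_3$. For small $\phi>0$ and $v=(\cos\phi,\sin\phi,\frac12(\cos\phi-1))$, the set $\partial\Psi(v)$ is the segment from $(\cos\phi,\sin\phi,\frac12)$ to $(1,0,-\frac32)$. Letting $\phi\to0$ gives $e_1\in K_{e_3}^-$. The symmetry $(v_1,v_2,v_3)\mapsto(v_1,-v_2,-v_3)$ gives $e_1\in K_{e_3}^+$. So (b) fails for the compatible half-space $\{x_3\le0\}$.
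\end{remark}

\section{Evolution of oligopolistic markets}

Consider $l$ firms that produce $n$ commodities, so that $s=ln$. Firm $i$ chooses $x_i$ in a closed convex set $A_i\subset\R^n$ with nonempty interior. Given its previous production $a_i$, it minimizes
\[
c_i(x_i)+\ip{b_i(t)}{x_i}-\ip{x_i}{\pi(T)}+\Psi_i(x_i-a_i),\qquad T=x_1+\dots+x_l.
\]
Here $c_i$ is the production cost, $b_i(t)\in\R^n$ represents the input prices, $\pi$ is the inverse demand function and the norm $\Psi_i$ is the cost of change. In particular, we assume that all firms have positive costs of change. The first-order conditions for a Cournot--Nash equilibrium take the form \eqref{step} with
\[
A=\prod_iA_i,\quad\Psi(v)=\sum_i\Psi_i(v_i),\quad p_i=-b_i,\quad F_i(x)=\nabla c_i(x_i)-\pi(T)-\nabla\pi(T)^Tx_i.
\]
The corresponding evolutions will be called \emph{market evolutions}.

\begin{theorem}\label{market}
\begin{enumerate}
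\item[(i)] Let all $\Psi_i$ be admissible and let $\pi(T)=\alpha-BT$ with a symmetric positive definite $B$. The market evolution is unique for all convex $C^2$ costs $c_i$ with locally Lipschitz Hessians, all continuous input prices and all stable initial profiles if and only if each pair $(\Psi_i,A_i)$ is compatible. In that case the successive Cournot--Nash equilibria converge to it uniformly as the mesh tends to zero.
\item[(ii)] Let $n\ge2$ and let $\Psi_1$ be smooth and strictly convex. Let $\bar x\in A$ be such that $\bar x_1$ is a round point of $A_1$, $F$ is $C^1$ near $\bar x$ and $\nabla_{x_1}F_1(\bar x)$ is positive definite. Then, whether or not the demand is linear, some continuous input prices admit two market evolutions starting at $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the assumptions of (i) the game has, cf.\ \cite{Sl}, the regular potential
\[
E(x)=\sum_i\Big(c_i(x_i)+\tfrac12\ip{x_i}{Bx_i}\Big)+\tfrac12\ip{T}{BT}-\ip{\alpha}{T}.
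\]
The objectives are convex in the firms' own variables, so \eqref{step} characterizes the equilibria. The norm $\Psi$ is admissible, and compatibility of all $(\Psi_i,A_i)$ implies compatibility of $(\Psi,A)$. Sufficiency and convergence thus follow from Theorem~\ref{unique}.

Suppose next that Theorem~\ref{branch} applies to $\Psi_1$, $A_1$ and $F_1(\cdot,\bar x_2,\dots,\bar x_l)$ at $\bar x_1$. For $i\ge2$ put $x_i(t):=\bar x_i$ and $p_i(t):=F_i(\bar x)$. Since $0\in\inn\partial\Psi_i(0)$, these firms remain stable for a short time along both branches of Firm 1. After a rescaling of time we obtain two market evolutions.

Under the assumptions of (ii), Theorem~\ref{branch} applies as in Corollary~\ref{norms}. For the necessity in (i), suppose that $(\Psi_1,A_1)$ is not compatible, and choose $\bar x_1$ and $H$ as in the proof of Theorem~\ref{main}. For large $\lambda$ the cost $c_1(x_1)=\frac12\ip{x_1}{(\lambda H-2B)x_1}$ is convex, and $\nabla_{x_1}F_1=\lambda H\in\mathcal H$. So Theorem~\ref{branch} applies again.
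\end{proof}

Part (i) also shows how to repair a model with such demand. If $A_i$ is a polyhedron with facet normals $\nu_{ij}$, it suffices to add $\eps\sum_j|\ip{\nu_{ij}}{v_i}|$ to the admissible norm $\Psi_i(v_i)$, with any $\eps>0$. If some $A_i$ is not a polyhedron, no admissible cost of change ensures uniqueness for all production costs.

\section{Examples}

\subsection{A monopolist with two commodities}

Let $l=1$, $A=[0,1]^2$, $\Psi=|\cdot|$, $c_1=0$ and $\pi(T)=\alpha-T/2$. After absorbing $\alpha$ into the input we have $F(x)=x$. We construct a $C^\infty$ input for which \eqref{step} fails to converge even with exact data and equidistant time steps.

Put $\delta_r:=\exp(-(1.1)^r)$ and, for $r\ge r_0$ with $r_0$ large,
\[
z_r:=(\delta_r,0),\qquad\hat z_r:=z_{r+2}+(\delta_r^{1.2},\delta_r^{1.3}).
\]
Let $k_r^-$ and $k_r^+$ be the unit vectors in the directions $\hat z_r-z_{r+2}$ and $z_r-\hat z_r$. With $\delta:=\delta_r$ we have $\delta_{r+1}=\delta^{1.1}$, $\delta_{r+2}=\delta^{1.21}$ and
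\[
k_r^-=e_1+O(\delta^{0.1}),\qquad k_r^+=\Big(1-\tfrac12\delta^{0.6}(1+o(1)),\ -\delta^{0.3}(1+o(1))\Big).
\]
Put $d:=z_{r+1}-\xi$. For $\xi\in[z_{r+2},\hat z_r]$ one has $d=\delta^{1.1}(e_1+o(1))$, so that $|k_r^--d|<1$. For $\xi\in[\hat z_r,z_r]$ one has $d=O(\delta)$. Then $k_r^+-d$ has its first component in $(0,1)$ and a negative second component, so it lies in $\B+N_A(z_{r+1})$. Thus \eqref{rest1} and \eqref{rest2} hold.

We use the phases from the proof of Theorem~\ref{branch} with two changes. First, phase 1 is split in two, so that the input passes through $z_{r+2}+e_1$. Both $z_{r+2}$ and $z_{r+1}$ are stable for this value. Second, the five phases of cycle $r$ occupy the intervals $[2^{-j-1},2^{-j}]$ for $j=5r+4,\dots,5r$. All increments in cycle $r$ are $O(\delta_r^{0.1})$, which decays faster than every power of $2^{-r}$. Hence $p$, $x$ and $x'$ are $C^\infty$ on $[0,2^{-5r_0}]$, with $p(0)=e_1$ and $x(0)=x'(0)=0$.

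Now run \eqref{step} from $x^0=0$ with the constant time step $\tau=2^{-5r-4}$. Since $p(\tau)=z_{r+2}+e_1$, the first step gives $x^1=z_{r+2}$. The endpoints of all later phases are nodes. As in the proof of Theorem~\ref{main}, the process reproduces $x$ at all nodes if $r$ is even, and $x'$ if $r$ is odd. As $r\to\infty$, the computed final production therefore alternates between $z_{r_0}$ and $z_{r_0+1}$.

An additional quadratic cost of the speed of change does not restore uniqueness here. For fixed $\omega>0$ consider
\[
p(t)-x(t)\in\omega\dot x(t)+\partial\Psi(\dot x(t))+N_A(x(t)),
\]
and add $\omega\dot\xi$ to the input during the two motions. This replaces $d$ by $d-\omega\dot\xi$. In the first motion $\dot\xi=O(2^{5r}\delta^{1.2})=o(\delta^{1.1})$, and in the second one $\dot\xi=O(2^{5r}\delta)=o(\delta^{0.6})$. After increasing $r_0$, both stability estimates persist. So $x$ and $x'$ also solve this inclusion with a common $C^\infty$ input.

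\subsection{The Souza--Auricchio constitutive law}

In the model of shape-memory alloys analyzed in \cite[Section 3]{AMS}, the transformation strain $z$ lies in the five-dimensional space of symmetric trace-free $3\times3$ matrices. With the dissipation $R|\dot z|$ and a prescribed deviatoric stress $\sigma(t)$, the unregularized constitutive law reads
\[
\sigma(t)\in R\,\partial|\cdot|(\dot z)+c_1\partial|\cdot|(z)+2c_2z+N_{c_3\B}(z),\qquad R,c_1,c_2,c_3>0.
\]
Every $\bar z$ with $|\bar z|=c_3$ is a round point of $c_3\B$. Near it the law has the form \eqref{flow} with $F(z)=c_1z/|z|+2c_2z$, which is $C^\infty$ and has a positive definite Jacobian. The Euclidean norm is smooth, strictly convex and semialgebraic. By Lemma~\ref{crease}(ii) and Theorem~\ref{branch}, for all values of the material constants and every such fully transformed state $\bar z$, some $C^\infty$ stress history admits two $C^\infty$ solutions starting at $\bar z$. Thus the uniqueness result of \cite{AMS} for the regularized law does not extend to the original one.

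\section*{Conclusion}

Unique solvability of each single revision does not make the whole process well posed. For admissible norms, and over the class of regular potentials, uniqueness of the limit and convergence of the discrete process under vanishing errors are both decided by one geometric condition. The feasible set must be a polyhedron, and the cost of change must contain a separate charge for each facet normal.

Several questions remain open. For norms that are not admissible we have a necessary condition, but an exact criterion only for half-spaces (Remark~\ref{arbitrary}). For nonlinear demand, where a potential need not exist, we have proved only the negative result. The limit of the Stackelberg process of \cite{OV} has not been considered.

\end{document}
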